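# Variance Reduced Local SGD with Irregular Communication Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantee for Local SGD depends only on the longest gap between communications, so synchronizations can be added freely. We show that Variance Reduced Local SGD (VRL-SGD) loses this property: extra synchronizations can make it diverge on two strongly convex quadratics. We then determine how much irregularity it tolerates on convex $L$-smooth losses. With learning rate $\gamma=1/L$, the period may drop arbitrarily and grow by one step per round, but growth by two steps can cause divergence, however long the periods are. For any $\gamma\le 1/L$ and long periods, the threshold is $1/(\gamma L)$ steps per round. For periods fluctuating near $m$, the critical width is $\sqrt{m/(\gamma L)}$, up to a factor $O(\sqrt{\log m})$. Finally, we give a one-line repair: the update of the correction term should be multiplied by the length of the period instead of divided by it. The repaired method converges under every schedule with gaps at most a given $K$, and among scale-invariant rules no other dependence on the period does so.

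## 1 Introduction

Communication is often the main cost of training a model on many workers. Local SGD lowers this cost by letting each worker take several steps between averaging rounds. Its analysis (Stich, 2019) allows any set of synchronization times with bounded gaps. This is useful because checkpoints, evaluations and epoch boundaries all cut periods short.

When workers hold different data, their local models drift apart. Liang et al. (2019) proposed VRL-SGD, in which each worker subtracts a correction $\Delta_i$, the average deviation of its gradients during the previous period. They also proposed a *warm-up*, a first period of length one, which removes the dependence of their bound on the initial heterogeneity. Since one short period helps, it is natural to expect that more of them cannot hurt. We therefore ask which communication schedules are safe for VRL-SGD.

In this paper, we answer this question for convex losses, with no assumption on the similarity of the workers. Our contributions are the following.

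- We find a sharp limit on the growth of the period. It is additive, equals $1/(\gamma L)$ steps per round for long periods, and places no restriction on decreases.
- We show that periods in $[m,m+J]$ are safe for $J\le\frac18\sqrt{m/(\gamma L\ln m)}$, and can cause divergence once $J$ exceeds $(\pi+o(1))\sqrt{m/(\gamma L)}$. For quadratics the logarithm disappears, so the order is exact.
- We replace the factor $1/k$ in the update of $\Delta_i$ by $k/K^2$, where $k$ is the current period and $K$ bounds all periods. With condition number $\kappa$ and $K=\sqrt\kappa$, every schedule then needs $O(\kappa\log(1/\epsilon))$ exact local steps. We also prove that proportionality to $k$ is necessary among scale-invariant rules.

## 2 Related Work

Varying periods are well studied for Local SGD without correction. Besides the bounded gaps of Stich (2019), both decreasing periods (Wang and Joshi, 2019) and increasing periods (Spiridonoff et al., 2021) have been analyzed.

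VRL-SGD coincides with Option II of SCAFFOLD (Karimireddy et al., 2020) under full participation and unit server step. The original analyses, and those of Alghunaim (2024) and Mangold et al. (2025), use a constant period with $k\gamma L=O(1)$. Pasechnyuk-Vilensky and Takáč (2026) let $k\gamma$ vary, but their rates still require $k\gamma L=O(1)$. Tovmasyan et al. (2026) allow longer constant periods for Option I under Hessian similarity. Scaffnew (Mishchenko et al., 2022) allows $\gamma=1/L$ without similarity, using independent geometric periods. To our knowledge, no earlier work gives a stability threshold for the schedule, or a rule that handles all bounded schedules at $\gamma=1/L$. Table 1 compares these settings. Constant schedules are a special case of our positive results, but our contribution concerns varying ones.

**Table 1.** Schedules covered by analyses of corrected local methods.

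| Reference | Schedule | Learning rate |
|---|---|---|
| Liang et al. (2019) | constant, one warm-up | $k\gamma L=O(1)$ |
| Pasechnyuk-Vilensky and Takáč (2026) | varying $k\gamma$ | $k\gamma L=O(1)$ |
| Mishchenko et al. (2022) | i.i.d. geometric | $\gamma\le1/L$ |
| This paper, original rule | limited growth or fluctuation | $\gamma\le1/L$ |
| This paper, repaired rule | any, with gaps at most $K$ | $\gamma\le1/L$ |

Several of our tools come from earlier work. Lorenz and Tran-Dinh (2019) prove convergence of Douglas–Rachford splitting for step sizes of bounded variation. Our energy has the same form as theirs and as that of Mishchenko et al. (2022), although our schedules may have infinite variation. Lemma 1 uses weighted descent inequalities in the manner of Güler (1991) and Drori and Teboulle (2014). Our counterexamples combine the two-subspace geometry of Bauschke et al. (2014) with classical parametric resonance. A period of length one followed by a long period resembles a round of unregularized DANE (Shamir et al., 2014), which can fail without similarity. We show that VRL-SGD can fail even when the ratio of the longest to the shortest period tends to one.

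## 3 Preliminary

### 3.1 Problem definition

There are $N$ workers, and they minimize
$$f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d .$$
A *schedule* is a sequence of positive integers $k_1,k_2,\dots$, where $k_r$ is the number of local steps in round $r$. Except in Section 6.2, schedules are deterministic.

### 3.2 Notations

- $x^*$ is a minimizer of $f$, $f^*=f(x^*)$, and $\zeta^2=\frac1N\sum_i\|\nabla f_i(x^*)\|^2$.
- $\hat x_r$ is the average model after round $r$.
- $\ell=1/(\gamma L)$ and $\lambda=\ell-1$. Throughout, $0<\gamma\le1/L$, so $\ell\ge1$.

### 3.3 Assumptions

**Assumption 1.**

1. **Convexity and smoothness:** Each $f_i$ is convex with $L$-Lipschitz gradient, and $f$ has a minimizer.
2. **Stochastic gradients:** Conditionally on the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

Fix $\gamma$, $L$ and the algorithm. A schedule is **safe** if, with $\sigma=0$, we have $f(\hat x_r)\to f^*$ for every such problem and every initial model. It is **unstable** if, with $\sigma=0$,
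$$\limsup_{r\to\infty} r^{-1}\ln\|\hat x_r-x^*\|>0$$
for some initial model and some pair of strongly convex $L$-smooth quadratics on $\mathbb R^2$. On quadratics the expected iterates follow the noiseless recursion, so instability persists in expectation under noise.

## 4 Algorithm

### 4.1 VRL-SGD with a general schedule

Algorithm 1 has a *gain* $\alpha(k)>0$, which controls the update of the correction.

> **Algorithm 1.** Input: $\hat x_0$, $\gamma$, a schedule, and a gain $\alpha$. Set $\Delta_i^0=0$. For $r=1,2,\dots$:
>
> 1. Worker $i$ starts at $\hat x_{r-1}$, repeats $x\leftarrow x-\gamma(\nabla f_i(x,\xi)-\Delta_i^{r-1})$ for $k_r$ steps with fresh samples, and ends at $x_i^r$.
> 2. The workers compute $\hat x_r=\frac1N\sum_i x_i^r$.
> 3. Worker $i$ sets $\Delta_i^r=\Delta_i^{r-1}+\frac{\alpha(k_r)}{\gamma}(\hat x_r-x_i^r)$.

**VRL-SGD** uses $\alpha(k)=1/k$. This choice makes $\Delta_i^r$ the average gradient deviation in round $r$, and it is the one used in the warm-up of Liang et al. The **proportional gain** is $\alpha(k)=k/K^2$, where $K\ge\sup_r k_r$.

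### 4.2 Intuition

The model error and the correction error exchange energy like the position and velocity of an oscillator. A round of VRL-SGD of length $k$ dissipates the energy
$$\|\hat x-x^*\|^2+k^2\cdot\frac{\gamma^2}{N}\sum_i\|\Delta_i-\nabla f_i(x^*)\|^2 .$$
Changing the period changes the weight $k^2$. A schedule can pump energy in by raising the weight when the correction error is large and lowering it when that error is small. Smoothness supplies just enough friction to pay for about $\ell$ additional steps per round.

For a general gain the weight is $k/\alpha(k)$. It is independent of the schedule exactly when $\alpha(k)$ is proportional to $k$.

## 5 Theoretical Analysis

We begin with two sufficient conditions for VRL-SGD. Put $\varphi(1)=0$, and for $k\ge2$ define $\varphi(k)\ge0$ by
$$\varphi(k)^2=(k-1)^2-\frac{\lambda(k-1)^2}{k-1+2\lambda}-\sum_{t=1}^{k-1}\frac{\lambda(2t-1)}{2t-1+2\lambda}.$$
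Each of the two subtracted quantities is at most $(k-1)^2/2$, so $\varphi$ is well defined. Appendix A shows that
$$\varphi(k)\le k-1,\qquad \varphi(k)^2\le(k-\ell)^2+\lambda^2(3+2\ln k).\tag{1}$$

**Theorem 5.1 (Growth).** *Under Assumption 1 with $\sigma=0$, suppose $\varphi(k_{r+1})\le k_r$ for all $r\ge1$. Then VRL-SGD satisfies*
$$\sum_{r\ge0}\big(f(\hat x_r)-f^*\big)\le\frac{\|\hat x_0-x^*\|^2+\varphi(k_1)^2\gamma^2\zeta^2}{\gamma}.$$

**Theorem 5.2 (Fluctuation).** *Under Assumption 1 with $\sigma=0$, let $m$ be sufficiently large in terms of $\ell$. Suppose all periods lie in $[m,m+J]$, where $J\le\frac18\sqrt{\ell m/\ln m}$. Then VRL-SGD satisfies*
$$\sum_{r\ge0}\big(f(\hat x_r)-f^*\big)\le\frac{4\big(\|\hat x_0-x^*\|^2+m^2\gamma^2\zeta^2\big)}{\gamma}.$$
*If the $f_i$ are quadratic, $J\le\frac18\sqrt{\ell m}$ suffices.*

Both proofs are in Appendix B. The next theorem, proved in Appendix C, gives the corresponding counterexamples.

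**Theorem 5.3 (Instability).** *Fix $\gamma\le 1/L$ and consider VRL-SGD.*

1. *Let $a>\ell$ be an integer. For all large $n$, the schedule that repeats $n^3,\ n^3+a,\ \dots,\ n^3+(n^2-1)a$ is unstable.*
2. *Let $C>\pi$. For all large $m$, some periodic schedule taking only the values $m$ and $m+\lceil C\sqrt{\ell m}\rceil$ is unstable.*

**Corollary 5.4 (Sharp threshold).** *For an integer $a\ge0$, consider VRL-SGD with schedules satisfying $k_{r+1}\le k_r+a$ for all $r$.*

1. *If $1/(2L)<\gamma\le1/L$, all these schedules are safe if and only if $a\le1$.*
2. *If $a\gamma L<1$, there is $m_0$ such that all these schedules with periods at least $m_0$ are safe. If $a\gamma L>1$, there is no such $m_0$.*

*Proof.* By (1), $\varphi(k)\le k-1$ always, and $\varphi(k)\le k-a$ for all large $k$ when $a<\ell$. Apply Theorem 5.1 and part 1 of Theorem 5.3. ∎

The proportional gain removes both restrictions, and it is essentially the only gain that does. The following two theorems are proved in Appendix D.

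**Theorem 5.5 (Arbitrary schedules).** *Under Assumption 1, let $\alpha(k)=k/K^2$. Every schedule with all $k_r\le K$ is safe. Suppose also that each $f_i$ is $\mu$-strongly convex, and put $\nu=\min\{\gamma\mu,K^{-2}\}$ and $T=k_1+\dots+k_R$. Then*
$$\mathbb E\|\hat x_R-x^*\|^2\le \exp(-\nu T/3)\big(\|\hat x_0-x^*\|^2+K^2\gamma^2\zeta^2\big)+\frac{4\gamma^2\sigma^2(1+K\gamma L)}{\nu}.$$

**Theorem 5.6 (Necessity).** *Fix $\gamma\le1/L$ and consider a scale-invariant gain $\alpha(k)=h(k/K)/K$, where $h:(0,1]\to(0,\infty)$. Suppose $h(t_1)/t_1\ne h(t_2)/t_2$ for two rationals $t_1,t_2\in(0,1]$. For all large $K$ such that $t_1K$ and $t_2K$ are integers, some periodic schedule with these two periods is unstable.*

**Remark 5.7. Choice of gain.** Theorem 5.6 rules out division by the actual period, $h(t)=1/t$, and division by the nominal period, $h(t)=1$. The gains $h(t)=\beta t$ with $0<\beta\le1$ are covered by Theorem 5.5, with $K/\sqrt\beta$ in place of $K$.

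**Remark 5.8. Warm-up.** If $k_1=1$, the bound in Theorem 5.1 does not involve $\zeta$. The benefit of a warm-up thus extends to $\gamma=1/L$ when the period is raised gradually. Our counterexamples do not contradict Liang et al., whose condition $72k^2\gamma^2L^2\le1$ keeps the whole period below $\ell$.

**Remark 5.9. Communication complexity.** In Theorem 5.5 take $\sigma=0$, $\gamma=1/L$ and $K=\sqrt\kappa$, where $\kappa=L/\mu$. The error bound then decays as $\exp(-T/(3\kappa))$, wherever the synchronizations fall. If the *average* period is $\Omega(K)$, the method uses $O(\sqrt\kappa\log(1/\epsilon))$ rounds. This is the order that Scaffnew attains with geometric periods.

## 6 Examples

The following examples are exact calculations. Take $\gamma=L=1$ and $f_{1,2}(x)=\frac14(x^{(1)}\pm x^{(2)})^2$, so that $f(x)=\frac14\|x\|^2$ is perfectly conditioned. Write $\hat x=(y,0)$ and $\Delta_1=-\Delta_2=(0,u)$. By (8) in Appendix C, a round of VRL-SGD multiplies $(y,u)$ by
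$$M(k)=\frac12\begin{pmatrix}1&1-k\\ 1/k&1-1/k\end{pmatrix}.$$

### 6.1 Repeated warm-up

The constant period $8$ converges, since $M(8)$ has spectral radius $\sqrt7/4$. Now keep all these synchronizations and add another one step after each, giving the schedule $1,7,1,7,\dots$. The short round maps $(y,u)$ to $(y/2,y/2)$. The long round then produces the model $y/4-3y/2=-5y/4$. Doubling the communication has turned convergence into divergence.

### 6.2 Random periods

For i.i.d. periods, the expected state is multiplied in each round by $\mathbb EM(k)$. Its determinant is $\frac14\big(1+(\mathbb Ek-2)\,\mathbb E[1/k]\big)$. If the workers communicate with probability $q$ after each step, this equals
$$\frac14\Big(1+\frac{1-2q}{1-q}\ln\frac1q\Big),$$
which exceeds $1$ for $q\le1/25$. Thus Scaffnew's random schedule, combined with the gain $1/k$, gives an unstable recursion for the mean.

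## 7 Conclusion & Future Work

On convex problems, VRL-SGD tolerates arbitrarily long periods but only limited variation in their length. We found the threshold for growth and nearly matching bounds for fluctuation. A gain proportional to the period removes both restrictions at no extra cost per round.

Several cases remain open. For $\gamma\le1/(2L)$, we have not determined the exact growth limit for short periods, nor settled the boundary case $a\gamma L=1$. We do not know whether the logarithm in Theorem 5.2 is needed. The noise term in Theorem 5.5 shows no linear speedup in $N$, and our positive results do not cover non-convex losses.

## A Proof of the One-Round Bounds

We work with $N$-tuples of vectors, with inner product $\langle w,w'\rangle=\frac1N\sum_i\langle w_i,w_i'\rangle$. A single vector is identified with the constant tuple. Define
$$y_r=\hat x_r-x^*,\qquad \delta_r=\big(\gamma(\Delta_i^r-\nabla f_i(x^*))\big)_{i=1}^N,$$
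$$\Phi(w)=\frac\gamma N\sum_i\big[f_i(x^*+w_i)-f_i(x^*)-\langle\nabla f_i(x^*),w_i\rangle\big].$$
The tuple $\delta_r$ has mean zero, and $\|\delta_0\|=\gamma\zeta$. The function $\Phi$ is convex and $(1/\ell)$-smooth, with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Hence (Nesterov, 2004, Theorem 2.1.5)
$$\Phi(w')\ge\Phi(w)+\langle\nabla\Phi(w),w'-w\rangle+\tfrac\ell2\|\nabla\Phi(w')-\nabla\Phi(w)\|^2.\tag{2}$$

Consider a round of length $k$ from $(y,\delta)$ to $(y^+,\delta^+)$, and put $n=k-1$. The local models, shifted by $x^*$, obey
$$w_0=y,\qquad w_{t+1}=w_t-g_t+\delta+\varepsilon_t,\qquad g_t=\nabla\Phi(w_t).$$
The noise $\varepsilon_t$ is conditionally centered, with second moment at most $\gamma^2\sigma^2$. Write $w_k=y^++e$, where $e$ has mean zero. Then $\delta^+=\delta-\alpha(k)e$.

Define the *dissipation* of the round by
$$D=\|y\|^2+k^2\|\delta\|^2-\|w_k-k\delta\|^2=\|y\|^2-\|y^+\|^2-\|e\|^2+2k\langle\delta,e\rangle .$$
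If $\alpha(k)=k/b^2$, expanding $\|\delta^+\|^2$ gives
$$\|y^+\|^2+b^2\|\delta^+\|^2=\|y\|^2+b^2\|\delta\|^2-D-\Big(1-\frac{k^2}{b^2}\Big)\|e\|^2.\tag{3}$$
VRL-SGD has $b=k$, and the proportional gain has $b=K$.

Put $p_{t+1}=w_t-g_t$, $v_t=\delta-g_t$ and $H_t=\Phi(w_t)-\frac12\|g_t\|^2$. Applying (2) in both orders to the points $0$ and $w_t$, and using the descent lemma, we get
$$\langle g_0,y\rangle\ge\ell\|g_0\|^2,\qquad H_t\ge\tfrac\lambda2\|g_t\|^2,\qquad H_t\ge\Phi(p_{t+1}).\tag{4}$$
Since $y$ is a constant tuple, convexity also gives
$$\langle g_0,y\rangle=\gamma\langle\nabla f(x^*+y),y\rangle\ge\gamma\big(f(x^*+y)-f^*\big).\tag{5}$$

**Lemma 1.** *Conditionally on the start of the round,*
$$\mathbb ED\ge\langle g_0,y\rangle+(2k-1)\|\delta\|^2+\mathbb E\Big[2nH_n+\sum_{t=1}^n\big((2t-1)\|v_t\|^2+\lambda\|g_t\|^2\big)\Big]-k\gamma^2\sigma^2(1+k\gamma L).$$

*Proof.* Let $\psi_t=H_t-\langle\delta,p_{t+1}\rangle$. Inequality (2) with $w'=0$ and $w=w_t$ gives $\langle g_t,p_{t+1}\rangle\ge H_t+\frac\lambda2\|g_t\|^2$. Equivalently,
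$$-\langle v_t,p_{t+1}\rangle\ge\psi_t+\tfrac\lambda2\|g_t\|^2 .$$
For $t\ge1$ we have $p_t+\varepsilon_{t-1}=p_{t+1}-v_t$. Squaring yields
$$\|p_t+\varepsilon_{t-1}\|^2\ge\|p_{t+1}\|^2+2\psi_t+\|v_t\|^2+\lambda\|g_t\|^2.\tag{6}$$

Next use (2) with $w'=w_{t-1}$ and $w=w_t$. As $\ell\ge1$,
$$H_t-H_{t-1}\le\langle g_t,w_t-w_{t-1}\rangle-\tfrac12\|g_t-g_{t-1}\|^2-\tfrac12\|g_t\|^2+\tfrac12\|g_{t-1}\|^2=\langle g_t,p_{t+1}-p_t\rangle .$$
Therefore $\psi_t-\psi_{t-1}\le-\|v_t\|^2-\langle v_t,\varepsilon_{t-1}\rangle$. The point $w_t-\varepsilon_{t-1}$ is determined before $\varepsilon_{t-1}$ is drawn, so
$$-\mathbb E\langle v_t,\varepsilon_{t-1}\rangle=\mathbb E\big\langle\nabla\Phi(w_t)-\nabla\Phi(w_t-\varepsilon_{t-1}),\varepsilon_{t-1}\big\rangle\le\gamma^2\sigma^2/\ell .$$
Multiply the bound on $\psi_t-\psi_{t-1}$ by $t-1$ and sum. This gives
$$\sum_{t=1}^n\mathbb E\psi_t\ge n\,\mathbb E\psi_n+\sum_{t=1}^n(t-1)\,\mathbb E\|v_t\|^2-\frac{n(n-1)\gamma^2\sigma^2}{2\ell}.$$
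Summing (6) over $t=1,\dots,n$ and substituting, we obtain
$$\mathbb E\big[\|p_k\|^2+2n\psi_n\big]\le\|p_1\|^2-\mathbb E\sum_{t=1}^n\big((2t-1)\|v_t\|^2+\lambda\|g_t\|^2\big)+\Big(n+\frac{n(n-1)}\ell\Big)\gamma^2\sigma^2 .$$

Finally, $w_k-k\delta=p_k-n\delta+\varepsilon_n$, so
$$\mathbb E\|w_k-k\delta\|^2\le\mathbb E\big[\|p_k\|^2+2n\psi_n-2nH_n\big]+n^2\|\delta\|^2+\gamma^2\sigma^2 .$$
By (4), $\|y\|^2-\|p_1\|^2=2\langle g_0,y\rangle-\|g_0\|^2\ge\langle g_0,y\rangle$. Inserting the last three bounds into the definition of $D$ proves the lemma. ∎

**Lemma 2.** *If $\sigma=0$, then*
$$D\ge\langle g_0,y\rangle+\big(k^2-\varphi(k)^2\big)\|\delta\|^2,\qquad \|e\|^2\le(2+\ln k)\,D.\tag{7}$$
*If the $f_i$ are also quadratic, then $\|e\|^2\le2D$.*

*Proof.* For $k=1$ the first bound is Lemma 1, so let $k\ge2$. The map $w\mapsto w-\nabla\Phi(w)+\delta$ is nonexpansive and $v_t=w_{t+1}-w_t$. Hence $\|v_t\|$ is nonincreasing, and the bracket in Lemma 1 is at least
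$$\Big(\frac{n^2}2\|v_n\|^2+n\lambda\|g_n\|^2\Big)+\sum_{t=1}^n\Big(\frac{2t-1}2\|v_t\|^2+\lambda\|g_t\|^2\Big).$$
Since $v_t+g_t=\delta$, we have $c_1\|v_t\|^2+c_2\|g_t\|^2\ge\frac{c_1c_2}{c_1+c_2}\|\delta\|^2$ whenever $c_1>0$ and $c_2\ge0$. The display is thus at least $(n^2-\varphi(k)^2)\|\delta\|^2$, which proves the first bound.

For the second bound, $e$ is the zero-mean part of $w_k-y=\delta-g_0+\sum_{t=1}^nv_t$. Lemma 1 and (4) give
$$D\ge\|g_0\|^2+(2k-1)\|\delta\|^2+\sum_{t=1}^n(2t-1)\|v_t\|^2 .$$
By Cauchy–Schwarz, $\|w_k-y\|^2\le\big(1+\sum_{t=1}^k\frac1{2t-1}\big)D\le(2+\ln k)D$.

For quadratics, work coordinatewise in an orthonormal eigenbasis of $\nabla^2\Phi$. An eigenvalue $\chi\in[0,1]$ gives $w_k=Ay+Sk\delta$, where $A=(1-\chi)^k$ and $S=\frac1k\sum_{t=0}^{k-1}(1-\chi)^t$. Since $0\le A\le S\le1$, Cauchy–Schwarz gives
$$(w_k-k\delta)^2=\big(Ay-(1-S)k\delta\big)^2\le Ay^2+(1-S)k^2\delta^2 .$$
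This coordinate therefore contributes at least $(1-A)y^2+Sk^2\delta^2\ge\frac12(w_k-y)^2$ to $D$. ∎

*Proof of (1).* The first bound is immediate. For the second, use
$$\frac{\lambda n^2}{n+2\lambda}\ge\lambda n-2\lambda^2,\qquad \frac{\lambda(2t-1)}{2t-1+2\lambda}\ge\lambda-\frac{2\lambda^2}{t}.$$
These give $\varphi(k)^2\le(n-\lambda)^2+\lambda^2(3+2\ln k)$, and $n-\lambda=k-\ell$. ∎

## B Proof of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Let $V_r=\|y_r\|^2+\varphi(k_{r+1})^2\|\delta_r\|^2$. Use the hypothesis, then (3) with $b=k_r$, then (7) and (5):
$$V_r\le\|y_r\|^2+k_r^2\|\delta_r\|^2=\|y_{r-1}\|^2+k_r^2\|\delta_{r-1}\|^2-D\le V_{r-1}-\gamma\big(f(\hat x_{r-1})-f^*\big).$$
Summing over $r$ proves the theorem. ∎

*Proof of Theorem 5.2.* Let $W=\|y\|^2+m^2\|\delta\|^2$, and consider a round of length $k\in[m,m+J]$. For large $m$ we have $k\le2m$, and (1) gives $k^2-\varphi(k)^2\ge\ell m$. Lemma 2 then yields
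$$\|\delta\|^2\le\frac D{\ell m},\qquad\|e\|^2\le\Lambda D,$$
where $\Lambda=2\ln m$ in general and $\Lambda=2$ for quadratics. By (3) with $b=k$,
$$W^+=W-D+(k^2-m^2)\big(\|\delta\|^2-\|\delta^+\|^2\big).$$
Here $0\le k^2-m^2\le2Jk$ and $\|\delta\|^2-\|\delta^+\|^2\le2\|\delta\|\|e\|/k$. So the last term is at most
$$4J\|\delta\|\|e\|\le4J\sqrt{\Lambda/(\ell m)}\;D\le D/\sqrt2 .$$
Thus $W^+\le W-D/4$. Apply (7) and (5), and sum over the rounds. ∎

## C Proof of Theorem 5.3

For $\omega\in(0,\pi/2)$, put $s=\sin\omega$ and $c=\cos\omega$. For $\tau\in\mathbb R$, consider
$$f_{1,2}(x)=\frac L2\big(sx^{(1)}\pm cx^{(2)}\big)^2\pm\tau x^{(2)} .$$
The minimizer of $f$ is $0$, and reflection in the first axis exchanges the workers. Starting on that axis, the state keeps the form $\hat x=(y,0)$ and $\delta=((0,u),(0,-u))$, where $y$ and $u$ are now scalars. Initially $u=-\gamma\tau$, so every initial pair $(y,u)$ can be realized.

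Put $A=(1-1/\ell)^k$ and $\theta=k-\ell(1-A)$. Solving the recursion of worker 1 along $(s,c)$ and along its orthogonal complement gives
$$w_k=(y,ku)-\big[(1-A)sy+\theta cu\big](s,c).$$
Since $y^+=w_k^{(1)}$ and $u^+=u-\alpha w_k^{(2)}$, where $\alpha=\alpha(k)$, a round multiplies $(y,u)$ by
$$M(k)=\begin{pmatrix}c^2+As^2&-\theta sc\\ \alpha(1-A)sc&1-\alpha(k-\theta c^2)\end{pmatrix}.\tag{8}$$

**Lemma 3.** *A periodic schedule with all periods at least $2$ is unstable if, for some $\omega$, the product of the matrices (8) over one cycle has spectral radius greater than $1$.*

*Proof.* For $k\ge2$ we have $\theta=\sum_{t=0}^{k-1}(1-(1-1/\ell)^t)>0$, so the upper right entries are nonzero. Add $\frac\mu2(cx^{(1)}\mp sx^{(2)})^2$ to $f_{1,2}$, with $0<\mu\le L$. Both losses become strongly convex, remain $L$-smooth, and keep the reflection symmetry.

The round matrices depend continuously on $\mu$. For small $\mu$, the spectral radius still exceeds $1$ and the upper right entries remain nonzero. Some real initial state therefore grows exponentially. The first rows give $|u_{r-1}|=O(|y_{r-1}|+|y_r|)$, so $y_r$ grows exponentially along a subsequence. ∎

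Now let $\alpha(k)=1/k$. Index a cycle of length $P\ge3$ as $k_0,\dots,k_{P-1}$, with $k_{-1}=k_{P-1}$ and minimum $m$. Choose $\omega=\pi/P$, and let $Q$ be the rotation by $\omega$. With $\mathbf e_1,\mathbf e_2$ the standard basis, define
$$d_j=k_j-k_{j-1}-\ell,\qquad z_j=Q^{-j}\mathbf e_2,\qquad \Gamma=\sum_{j=0}^{P-1}d_jz_jz_j^\top,\qquad\eta=\frac1m\sum_{j=0}^{P-1}|d_j| .$$

**Lemma 4.** *For fixed $\ell$, as $m\to\infty$ and $\eta\to0$, the spectral radius $\rho$ of the cycle satisfies*
$$\rho\ge\cos^P(\pi/P)\Big(1+\frac{\lambda_{\max}(\Gamma)}m-O(\eta^2)\Big).$$

*Proof.* Before round $j$, use the coordinates $(y,k_{j-1}u)$. This change is periodic, so it preserves the spectrum of the cycle. Since $A\le\exp(-m/\ell)$ and $c\ge\frac12$, the matrix (8) becomes
$$cQ\Big(I+\frac{d_j}{k_{j-1}}\mathbf e_2\mathbf e_2^\top+O\big(\exp(-m/\ell)\big)\Big).$$
We have $\sum_jd_j=-P\ell$, so $P\ell\le\eta m$. It follows that $P\exp(-m/\ell)=O(\eta^2)$. It also follows that $\sum_j|k_j-k_{j-1}|\le2\eta m$, and hence $k_{j-1}=m(1+O(\eta))$.

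Move all rotations to the left and use $Q^P=-I$. The cycle product equals
$$-c^P\big(I+\Gamma/m+O(\eta^2)\big).$$

It remains to control the perturbation. Let a symmetric $2\times2$ matrix with eigenvalues $\lambda_1\ge\lambda_2$ be perturbed by a matrix of norm $\epsilon$. By the Bauer–Fike theorem, each new eigenvalue lies within $\epsilon$ of $\lambda_1$ or $\lambda_2$. If both lie within $\epsilon$ of $\lambda_2$, comparing traces gives $\lambda_1-\lambda_2\le4\epsilon$. In every case, the new spectral radius is at least $\lambda_1-5\epsilon$. Apply this to $I+\Gamma/m$. ∎

*Proof of Theorem 5.3.* We use $\sum_jz_jz_j^\top=\frac P2I$ and $\cos^P(\pi/P)\ge1-\pi^2/(2P)$.

For part 1, take $m=n^3$, $P=n^2$ and $k_j=m+aj$. Then $d_j=a-\ell$ for $j\ge1$, and $d_0=a-\ell-aP$. Hence
$$\Gamma=\frac{(a-\ell)P}2I-aP\,\mathbf e_2\mathbf e_2^\top,\qquad\eta=O(1/n).$$
Lemma 4 gives $\rho\ge1+\frac{a-\ell}{2n}-O(n^{-2})$, which exceeds $1$ for large $n$.

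For part 2, let $J=\lceil C\sqrt{\ell m}\rceil$ and choose an even $P=\pi\sqrt{m/\ell}+O(1)$. Take $k_j=m$ for $j<P/2$ and $k_j=m+J$ otherwise. Since $z_0=\mathbf e_2$ and $z_{P/2}=\mathbf e_1$,
$$\Gamma=J\,\mathbf e_1\mathbf e_1^\top-J\,\mathbf e_2\mathbf e_2^\top-\frac{\ell P}2I,\qquad\eta=O(m^{-1/2}).$$
Lemma 4 gives
$$\rho\ge1+\frac Jm-\frac{\ell P}{2m}-\frac{\pi^2}{2P}-O(1/m)\ge1+(C-\pi)\sqrt{\ell/m}-O(1/m),$$
which exceeds $1$ for large $m$. Lemma 3 completes both parts. ∎

## D Proof of Theorems 5.5 and 5.6

*Proof of Theorem 5.5.* Let $W=\|y\|^2+K^2\|\delta\|^2$. Since $k\le K$, identity (3) gives $W^+\le W-D$. When $\sigma=0$, (7) and (5) then show that $\sum_r(f(\hat x_r)-f^*)$ is finite. So the schedule is safe.

Under strong convexity, $\langle g_0,y\rangle\ge\gamma\mu\|y\|^2$, and (4) gives $2H_n\ge\gamma\mu\|p_k\|^2$. Put $B=\gamma^2\sigma^2(1+K\gamma L)$. Since $2k-1\ge(1+n)\nu K^2$, Lemma 1 implies
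$$\mathbb ED\ge\nu W+n\nu\big(K^2\|\delta\|^2+\mathbb E\|p_k\|^2\big)-kB.\tag{9}$$

We next bound $W^+$ by the term in parentheses. The tuple $p_k+\varepsilon_n=w_k-\delta$ has mean $y^+$ and zero-mean part $e-\delta$. Also $\delta^+=(1-\alpha)\delta-\alpha(e-\delta)$, where $\alpha=k/K^2\le1/K\le1$. Hence $K\|\delta^+\|\le K\|\delta\|+\|e-\delta\|$, and
$$\mathbb EW^+\le2\big(K^2\|\delta\|^2+\mathbb E\|p_k\|^2+\gamma^2\sigma^2\big).$$
Combine this with (9), using $n\nu\gamma^2\sigma^2\le kB$:
$$\Big(1+\frac{n\nu}2\Big)\mathbb EW^+\le(1-\nu)W+2kB .$$
Because $4(1+n/2)\ge2k$, it follows that
$$\mathbb EW^+-\frac{4B}\nu\le\frac{1-\nu}{1+n\nu/2}\Big(W-\frac{4B}\nu\Big).$$
Since $n\nu\le1$, we have $1+n\nu/2\ge\exp(n\nu/3)$. The factor on the right therefore lies in $[0,\exp(-k\nu/3)]$. Taking total expectations and iterating over the rounds proves the bound. ∎

*Proof of Theorem 5.6.* Write $h_j=h(t_j)$ and use the coordinates $(y,Ku)$ in (8). For fixed $\omega$, as $K\to\infty$, the matrix of a round of length $t_jK$ tends to
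$$M_j=\begin{pmatrix}c^2&-t_jsc\\ h_jsc&1-h_jt_js^2\end{pmatrix}=I+\omega G_j+O(\omega^2),\qquad G_j=\begin{pmatrix}0&-t_j\\h_j&0\end{pmatrix}.$$
Put $n_j=\lfloor\pi/(2\omega\sqrt{t_jh_j})\rfloor$ and $\beta_j=\sqrt{t_j/h_j}$. Since $G_j^2=-t_jh_jI$, as $\omega\to0$ we have
$$M_j^{n_j}\to\exp\Big(\frac{\pi G_j}{2\sqrt{t_jh_j}}\Big)=\begin{pmatrix}0&-\beta_j\\1/\beta_j&0\end{pmatrix}.$$
Therefore $M_2^{n_2}M_1^{n_1}\to-\operatorname{diag}(\beta_2/\beta_1,\ \beta_1/\beta_2)$. By hypothesis $\beta_1\ne\beta_2$, so this limit has spectral radius greater than $1$.

Fix $\omega$ small enough that $M_2^{n_2}M_1^{n_1}$ also has spectral radius greater than $1$. By continuity, the same holds for all large $K$ for the cycle of $n_1$ rounds of length $t_1K$ followed by $n_2$ rounds of length $t_2K$. Lemma 3 shows that this schedule is unstable. ∎
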